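\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\A}{\mathcal A}

\begin{document}

\title{Random non-linear nodes on worst-case data: the exact exponent of the gap to the Shannon bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sparse network of random gates with $K$ inputs can serve as a lossy compressor. Its performance has been predicted by the cavity method for random binary data. We prove that, with optimal encoding, one such network compresses \emph{all} the strings of a given composition to within an exponentially small distance of the Shannon bound. The alphabets are finite and the distortion measure is arbitrary, provided that no source letter is equidistant from all the reproduction letters in use. In the limit of long strings we find the exact large-$K$ exponent of the gap, both for the worst string and for a random one. Both are given by single-letter formulas, which agree for unbiased bits and differ in general. The main tool is a second moment criterion for general constraint satisfaction problems on sparse random graphs that remains valid when an adversary chooses the constraints after seeing the graph.
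\end{abstract}

\maketitle

\section{Introduction}

In a compressor built on a sparse graph, the graph is fixed once and the data select the constraints. Ciliberti, M\'ezard and Zecchina~\cite{cmz,cmzprl} proposed to use random non-linear gates as function nodes. Their cavity computation indicates that, for independent unbiased bits, the distortion approaches the Shannon bound rapidly as the number $K$ of inputs grows. They left larger alphabets and more realistic data for future work.

Realistic data raise a difficulty that is absent from the usual theory of disordered systems: the couplings are no longer random. For Shannon's unstructured codebook this does not matter, because it covers every string of the right composition~\cite{berger}. There the failure probability for one string is doubly exponentially small, and a union bound is enough. On a sparse graph, standard concentration bounds the probability of an excess distortion $\eta$ only by $e^{-c\eta^2M}$, for strings of length $M$. This cannot pay for exponentially many strings. We show that random gates nevertheless cover all the strings, and we determine how well.

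Let $P$ be a law with full support on a finite source alphabet, and let $d(x,y)\in[0,\infty)$ be the cost of reproducing $x$ by a letter $y$ of a second finite alphabet. Logarithms are natural and $\KL$ denotes relative entropy. Fix $\beta>0$. For a law $Q$ on reproduction letters, put
\[
Z(x)=\sum_yQ(y)e^{-\beta d(x,y)},\qquad W(y|x)=\frac{Q(y)e^{-\beta d(x,y)}}{Z(x)},\qquad i(x)=\KL\big(W(\cdot|x)\,\|\,Q\big).
\]
Choose $Q$ to maximize $\sum_xP(x)\log Z(x)$, and discard the letters with $Q(y)=0$. The point of slope $-\beta$ on the rate-distortion curve is then~\cite{berger}
\begin{equation}
D_{Sh}=\sum_{x,y}P(x)W(y|x)d(x,y),\qquad R=\frac1\alpha=\frac1{\log2}\sum_xP(x)\,i(x).
\end{equation}
We assume throughout that \emph{for every $x$ the function $d(x,\cdot)$ is not constant on the support of $Q$}. Equivalently,
\begin{equation}
b(x)\equiv\Big(\sum_y\sqrt{Q(y)W(y|x)}\Big)^2<1\qquad\text{for every }x. \label{b}
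\end{equation}

\subsection{The factor graph and the gates}

There are $N$ spins $\s_v=\pm1$ and $M=\lfloor\alpha N\rfloor$ function nodes. Node $a$ reads the spins in a tuple $S_a\in[N]^K$, and these tuples are independent and uniform. Fix a list of $2^K$ reproduction letters whose frequencies $Q_K$ satisfy $|Q_K(y)-Q(y)|\le2^{-K}$. The truth table $f_a$ of node $a$ is a uniformly random arrangement of this list, independently for each node. For unbiased bits it is the randomly permuted parity table of~\cite{cmz}.

\subsection{Encoding and decoding}

The decoder outputs the letters $f_a(\s_{S_a})$. The optimal encoder stores a ground state, and achieves the distortion
\[
D(x)=\min_\s\frac1M\sum_{a=1}^Md\big(x_a,f_a(\s_{S_a})\big).
\]
Let $\mathcal T$ be the set of strings whose letter frequencies are within $\eta_M$ of $P$, where $\eta_M\to0$ is any fixed sequence with $\eta_M\ge M^{-1/3}$. Let $X$ be a string of independent letters of law $P$, independent of the network. Define
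\begin{equation}
\Delta_w=\alpha\Big(1-\max_xb(x)\Big),\qquad \Delta_r=\alpha\Big(1-\sum_xP(x)b(x)\Big).
\end{equation}
We write ``w.h.p.'' for ``with probability tending to one as $N\to\infty$''.

\begin{theorem}\label{main}
Assume (\ref{b}). For every $\eps>0$ and every sufficiently large fixed $K$, w.h.p.
\begin{align}
e^{-K(\Delta_w+\eps)}&\le\max_{x\in\mathcal T}D(x)-D_{Sh}\le e^{-K(\Delta_w-\eps)},\label{worst}\\
e^{-K(\Delta_r+\eps)}&\le D(X)-D_{Sh}\le e^{-K(\Delta_r-\eps)}.\label{random}
\end{align}
\end{theorem}

The upper bound in (\ref{worst}) needs no stochastic model of the data. It applies to correlated strings, and to strings written with full knowledge of the network.

Unless $b$ is constant, $\Delta_w<\Delta_r$, so the worst gap exceeds the typical one by a factor exponential in $K$. For instance, bits with $P(1)=1/4$ at Hamming distortion $0.1$ give $\Delta_w\simeq0.237$ and $\Delta_r\simeq0.356$. The proof identifies hard strings: they place the letter with the largest $b$ around the spins of low degree. No other strategy, however global, gives a smaller exponent.

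\subsection{The Parity Source Coder and other earlier work}

For unbiased bits with Hamming distortion,
\[
\Delta_w=\Delta_r=\frac\alpha2\Big(1-2\sqrt{D_{Sh}(1-D_{Sh})}\Big).
\]
This is exactly half the exponent that Ciliberti and M\'ezard found for parity checks by the cavity method~\cite{cm}. Rigorous upper and lower bounds for parity checks on random data appear in~\cite{wmm,ku}. Gupta and Verd\'u~\cite{gv} gave asymptotically optimal non-linear sparse-graph codes, of a different construction, for random memoryless sources. Adversarial data on a random graph were studied by Castellana and Zdeborov\'a~\cite{cz}, who applied the cavity method to satisfiability with worst-case negations. A rigorous result of the same flavour is the recent asymptotic determination of the choice number of random graphs~\cite{wz}.

Section~\ref{general} proves a general theorem on constraints chosen by an adversary. Section~\ref{nodes} applies it to the gates and proves the matching lower bounds.

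\section{The general formalism}\label{general}

In this section $K\ge2$ and $\alpha>0$ are arbitrary, and the variables take values in a set $\A$ of size $q\ge2$. We write $u$ for the uniform law on any power of $\A$, and $\|\cdot\|$ for total variation. For a law $\mu$ on $\A^N$, the law of $\s_S$ is $\mu_S$, and $\mu_a=\mu_{S_a}$. The total correlation $\TC(Y)=\sum_jH(Y_j)-H(Y)$ is the smallest relative entropy of the law of $Y$ with respect to a product law. We often use the Gibbs inequality $\KL(\nu\|\nu')\ge\E_\nu F-\log\E_{\nu'}e^F$.

A \emph{weight} is a positive function $\psi$ on $\A^K$ such that $\kappa=\psi u$ is a probability law with uniform one-variable marginals. Weights balanced in this way were used by Achlioptas and Peres~\cite{ap}. Suppose that $Y$ and $Y'$ both have law $\kappa$. Let $\Gamma$ be their joint law, let $\rho_j$ be that of $(Y_j,Y_j')$, and put $t_j=I(Y_j;Y_j')$. The \emph{gain} of the coupling is
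\begin{equation}
\sum_jt_j-I(Y;Y')=2\KL(\kappa\|u)-\KL(\Gamma\|{\textstyle\bigotimes_j}\rho_j)\le\log\E_{\otimes_j\rho_j}[\psi(Y)\psi(Y')],\label{gain}
\end{equation}
where the last step is the Gibbs inequality. An \emph{envelope} of $\psi$ is a continuous function $g\ge0$ on $[0,\log q]^K$ such that every such coupling has gain at most $g(t_1,\dots,t_K)$.

Fix a finite list $\Psi$ of weights with envelopes, and an integer $k$. Suppose that, for some $\tau>0$ and $w,w'\ge0$, all these envelopes satisfy
\begin{equation}
g(t)\le w\sum_jt_j+w'\tau\big(\#\{j:t_j>\tau\}-1\big)_+,\qquad kw+2w'<1.\label{local}
\end{equation}
An \emph{instance} is a factor graph in which each node is either idle or carries a weight $\psi_a\in\Psi$. In the rest of this section, sums over the nodes of an instance omit the idle ones. The instance is \emph{$c$-admissible} if each variable occurs at most $k$ times in the non-idle nodes, and
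\begin{equation}
\sum_ag_a(t_{S_a})\le(1-c)\sum_vt_v\qquad\text{for all }t\in[0,\log q]^N.\label{global}
\end{equation}
This is a second moment condition in which the overlap may vary from site to site. For fixed constraints, a related criterion in terms of couplings was given by Backhausz, Bordenave and Szegedy~\cite{bbs}.

\begin{theorem}\label{adv}
Assume (\ref{local}), and fix $c,\eps,C_0>0$. For large $N$, the random graph has the following property with probability at least $1-e^{-C_0N}$. For every $c$-admissible instance on it, there is a law $\mu$ on $\A^N$ such that
\begin{equation}
\sum_a\|\mu_a-\kappa_a\|\le\eps N,\qquad H(\mu)\ge N\log q-\sum_a\KL(\kappa_a\|u)-\eps N.\label{concl}
\end{equation}
\end{theorem}

The idea is that the adversary's choices contain only $O(N)$ bits, whereas the graph contains order $N\log N$ bits. When the nodes are revealed one after another, most positions therefore remain widely spread. We add the nodes in short blocks, and show that each block preserves a paramagnetic state with the annealed entropy.

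\subsection{Entropy on a sparse graph}

A random list of $O(N)$ tuples is \emph{$A$-sparse}, where $A\ge1$, if
\begin{equation}
\E\prod_a\big(1+F(S_a)\big)\le e^{AN\overline F}\qquad\text{for every }F:[N]^K\to[0,\infty).\label{sparse}
\end{equation}
An overline denotes the uniform average over tuples. The original graph is $A$-sparse with $A=\max(1,\alpha)$. Let $n_a(U)$ be the number of entries of $S_a$ that lie in $U$.

\begin{lemma}\label{count}
An $A$-sparse graph with $n$ nodes has the following properties w.h.p.

(a) Every set $U$ of at most $s_0N$ variables, where $s_0=1/(20A^2K^4)$, satisfies $\sum_a(n_a(U)-1)_+\le2|U|$.

(b) Fix a finite alphabet. For all $\nu$ and $\Gamma$, the number of labelings of the variables with empirical law $\nu$ on the variables and $\Gamma$ on the nodes is at most
\[
\exp\big[NH(\nu)-n\KL(\Gamma\|\nu^{\otimes K})+(A+1)N\big].
\]
\end{lemma}

\begin{proof}
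(a) Let $s=|U|/N$, and take $1+F(S_a)=(AK^2s)^{-(n_a(U)-1)_+}$. Then
\[
\overline F\le\sum_{j\ge2}\frac{(Ks)^j}{j!}(AK^2s)^{1-j}\le\frac sA .
\]
So $U$ fails with probability at most $(eA^2K^4s^2)^{|U|}$. There are at most $(e/s)^{|U|}$ sets of this size, and the resulting sum over sizes tends to zero.

(b) For a labeling $y$ of empirical law $\nu$, take $F(S)=\Gamma(y_S)/\nu^{\otimes K}(y_S)$, so that $\overline F\le1$. The probability of seeing $n$ nodes with empirical law $\Gamma$ is then at most $\exp[AN-n\KL(\Gamma\|\nu^{\otimes K})]$. There are at most $e^{NH(\nu)}$ such labelings, and polynomially many triples $(n,\nu,\Gamma)$. Apply Markov's inequality.
\end{proof}

The next statements concern deterministic sequences indexed by $N$. A sequence of graphs with $O(N)$ nodes is \emph{typical} if, for a fixed $A$ and every alphabet, (b) holds for all large $N$. A sequence of laws is \emph{pure} if $\|\mu_S-\bigotimes_j\mu_{S(j)}\|$ tends to zero on average over $S\in[N]^K$.

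The following lemma bounds the entropy of every pure law by its Bethe entropy. It applies the familiar annealed entropy bound~\cite{bowen,bbs} to many independent samples, in the spirit of~\cite{austin}.

\begin{lemma}\label{bethe}
On a typical sequence of graphs, every pure sequence of laws on a fixed alphabet satisfies
\[
H(\mu)\le\sum_vH(\mu_v)-\sum_a\TC(\mu_a)+o(N).
\]
\end{lemma}

\begin{proof}
Regard $r$ independent samples of $\mu$ as one labeling, with random empirical laws $\nu$ and $\Gamma$. These take polynomially many values, so (b) gives
\[
rH(\mu)\le\E\big[NH(\nu)-n\KL(\Gamma\|\nu^{\otimes K})\big]+(A+2)N.
\]
Purity gives $\E[\nu^{\otimes K}]=(\E\nu)^{\otimes K}+o(1)$. Relative entropy is jointly convex and lower semicontinuous. Passing to convergent subsequences, we obtain $\E\KL(\Gamma\|\nu^{\otimes K})\ge\TC(\E\Gamma)-o(1)$. Also $\E H(\nu)\le H(\E\nu)$.

Now $\E\nu$ is the average of the laws $\mu_v^{\otimes r}$, and $\E\Gamma$ is the average of the laws $\mu_a^{\otimes r}$. The entropy of a mixture of $r$-th powers exceeds their mean entropy by at most $O(\log r)$, because the empirical law of the $r$ letters is a sufficient statistic. Hence
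\[
rH(\mu)\le r\Big[\sum_vH(\mu_v)-\sum_a\TC(\mu_a)\Big]+O(N\log r).
\]
Divide by $r$, and let $N\to\infty$ and then $r\to\infty$.
\end{proof}

Let $O(Y,Y')$ be the fraction of variables on which $Y$ and $Y'$ agree. A sequence of laws is \emph{flat} if $\E(O-1/q)^2\to0$ for two independent samples. The squared Euclidean distance from $\mu_S$ to $u$, averaged over $S\in[N]^r$, equals $\E O^r-q^{-r}$. Thus a flat law is asymptotically uniform on almost all tuples of any fixed length. In particular, it is pure.

For an instance, define
\[
\Phi(\mu)=H(\mu)-N\log q+\sum_a\E_\mu\log\psi_a .
\]
On typical graphs of bounded degree, Lemma~\ref{bethe} shows that flat laws satisfy
\begin{equation}
\Phi(\mu)\le-\sum_a\KL(\mu_a\|\kappa_a)+o(N).\label{flat}
\end{equation}
We call $\mu$ \emph{paramagnetic} if it is flat and $\Phi(\mu)\ge-o(N)$. In that case (\ref{flat}) gives
\begin{equation}
\sum_a\|\mu_a-\kappa_a\|=o(N),\qquad H(\mu)=N\log q-\sum_a\KL(\kappa_a\|u)+o(N).\label{para}
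\end{equation}

\begin{lemma}\label{margin}
Let $\mu$ be paramagnetic on a typical sequence of $c$-admissible instances. Let $(Y,Y')$ be any coupling of $\mu$ with itself. There is a function $\omega$ of $(Y,Y')$ with two properties. Outside a set of values of vanishing probability, the conditional law of the pair given $\omega$ is pure and has flat marginals. Moreover, if $t_v$ is the mutual information of $Y_v$ and $Y'_v$ under this conditional law, then
\[
I(Y;Y')\ge c\,\E\sum_vt_v-o(N).
\]
\end{lemma}

\begin{proof}
We use the pinning argument of~\cite{montanari,rt}. Reveal the pair at independent uniform sites. Let $h_j$ be the conditional entropy at the next site after $j$ sites have been revealed. This sequence is non-increasing, and the mean conditional total correlation of the next $K$ sites is at most $K(h_j-h_{j+K})$. For some $j<r$, and some choice of $j$ sites, this mean is therefore at most $2K^2\log q/r$. Let $\omega$ consist of the values at those sites, and let $r\to\infty$ slowly. Purity follows from Pinsker's inequality.

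The values of $\omega$ of probability below $q^{-3r}$ have total probability at most $q^{-r}$. For the other values, both conditional marginals are at most $q^{3r}\mu$, so they are flat if $r$ grows slowly enough. The mean of $\Phi$ over each family of conditional marginals is at least $\Phi(\mu)-2r\log q$. By (\ref{flat}), they are paramagnetic outside a set of vanishing probability.

For a remaining value of $\omega$, apply Lemma~\ref{bethe} to the conditional law of the pair. Using (\ref{para}) for $\mu$ and for the two marginals, we bound its entropy by
\[
2H(\mu)-\sum_vt_v+\sum_a\Big[\sum_jt_{S_a(j)}-I(Y_{S_a};Y'_{S_a})\Big]+o(N),
\]
where the informations refer to the conditional law. At all but $o(N)$ nodes, both marginals are within $o(1)$ of $\kappa_a$. By continuity and compactness, the bracket at such a node is at most $g_a(t_{S_a})+o(1)$. By (\ref{global}), the entropy is at most $2H(\mu)-c\sum_vt_v+o(N)$. The error is uniform, since one may select the worst remaining value of $\omega$ for each $N$. Average over $\omega$, and use $H(\omega)=o(N)$.
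\end{proof}

\subsection{Adding a block of constraints}

A block will be a \emph{matching}, that is, a set of weighted nodes $e=(S,\psi)$ in which no variable occurs twice. This will let us keep all degrees at most $k$. Give each weighted node with distinct entries an activity $\lambda_e\ge0$. Let $\Xi(\lambda)=\sum_B\prod_{e\in B}\lambda_e$, summed over matchings, and let $\Pb_\lambda$ be the corresponding Gibbs law. Put
\[
G_\lambda(\xi)=\sum_e\lambda_e\xi_e+\sum_v(\xi_v-1-\log\xi_v),\qquad\xi_e=\prod_{v\in e}\xi_v .
\]
This function is convex in the variables $\log\xi_v$.

\begin{lemma}\label{match}
Suppose that $\sum_{e\ni v}\lambda_e\le1/(2K)$ for every $v$, and that $\sum_{e\ni v,v'}\lambda_e=O(1/N)$ uniformly for $v\ne v'$. Then $\log\Xi(\lambda)=\min G_\lambda+O(1)$. The minimum is attained at the solution in $[1/2,1]^N$ of
\begin{equation}
\xi_v=\Big(1+\sum_{e\ni v}\lambda_e\prod_{v'\in e\setminus v}\xi_{v'}\Big)^{-1}.\label{cav}
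\end{equation}
\end{lemma}

\begin{proof}
This is the usual cavity recursion for matchings; see~\cite{bgknt}. The right side of (\ref{cav}) contracts the supremum norm on $[0,1]^N$ by a factor $1/2$. Its fixed point is a stationary point of $G_\lambda$, and hence a minimum.

Let $\Xi_U$ be the partition function with the variables in $U$ deleted. For $v\notin U$,
\[
\frac{\Xi_{U\cup v}}{\Xi_U}=\Big(1+\sum_{e\ni v,\ e\cap U=\emptyset}\lambda_e\frac{\Xi_{U\cup e}}{\Xi_{U\cup v}}\Big)^{-1}.
\]
The last ratio is a product of $K-1$ ratios of the kind on the left. Let $\delta_r$ be the largest difference between the left side and $\xi_v$, over all $v$ and $|U|\le r$. Then $\delta_r\le\delta_{r+K}/2+O(r/N)$, and so $\delta_K=O(1/N)$.

Replace $\lambda$ by $s\lambda$, with $0\le s\le1$. The derivatives in $s$ of $\log\Xi$ and of $\min G$ both equal $\sum_e\lambda_e\xi_e(s)$, up to $O(1)$. Both functions vanish at $s=0$.
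\end{proof}

We now plant a block, as in quiet planting~\cite{kz}. Draw $Y$ from $\mu$, and then draw the matching $B$ with activities $\lambda_e\psi_e(Y)$. Let $\mu^B$ be the conditional law of $Y$ given $B$.

\begin{lemma}\label{step}
Let $\mu$ be paramagnetic on a typical sequence of $c$-admissible instances. There is $\delta_0>0$, depending only on $c$ and $\Psi$, such that the following holds whenever $\sum_\psi\lambda_{(S,\psi)}\le\delta_0N^{1-K}$ for all $S$.

(a) $\KL(\mathrm{law}(B)\,\|\,\Pb_\lambda)=o(N)$.

(b) Two conditionally independent samples from $\mu^B$ satisfy $\E(O-1/q)^2\to0$.

(c) On the instance enlarged by $B$, $\E\,\Phi(\mu^B)\ge-o(N)$.
\end{lemma}

\begin{proof}
For small $\delta_0$, Lemma~\ref{match} applies to all the activities below. Let $\xi$ be the minimizer for $\lambda$, and put
\[
\mathcal N(\s)=\frac{\Xi(\lambda\psi(\s))}{\Xi(\lambda)},\qquad W_B(\s)=\frac{\prod_{e\in B}\psi_e(\s)}{\mathcal N(\s)},\qquad Z_B=\E_\mu W_B.
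\]

\emph{First moment.} At $\xi$, the derivative of $G_{\lambda\psi(Y)}$ with respect to $\log\xi_v$ is
\[
\nabla_v=\sum_{e\ni v}\lambda_e\xi_e(\psi_e(Y)-1).
\]
Also $G_{\lambda\psi(Y)}(\xi)-G_\lambda(\xi)=\sum_v\nabla_v/K$. Convexity gives $\log\mathcal N(Y)\ge-2\sum_v|\nabla_v|-O(1)$.

The average of $\E\nabla_v^2$ over $v$ is an average, with bounded coefficients, over tuples of $2K-1$ variables. Each term vanishes when the tuple has law $u$, because a weight has conditional mean one given any one variable. Flatness therefore gives
\begin{equation}
\E\log\mathcal N(Y)\ge-o(N).\label{first}
\end{equation}

\emph{Second moment.} Let $Y'$ be a second sample from $\mu^B$. The law of $(Y,Y',B)$ is
\[
\mu(\s)\,\mu(\s')\,\Pb_\lambda(B)\,W_B(\s)W_B(\s')/Z_B .
\]
Put $\mathcal R(\s,\s')=\E_{\Pb_\lambda}[W_B(\s)W_B(\s')]$. The conditional law of $B$ given $(Y,Y')$ has non-negative relative entropy with respect to $\Pb_\lambda W_B(Y)W_B(Y')/\mathcal R$. On average, this says that
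\begin{equation}
I(Y;Y')+\E\log Z_B\le\E\log\mathcal R(Y,Y').\label{key}
\end{equation}
Here $\E\log Z_B\ge0$ is the relative entropy in (a). Using $\xi$ as a trial point in Lemma~\ref{match}, and then (\ref{first}), we get
\[
\E\log\mathcal R\le\sum_e\lambda_e\xi_e\,\E\big[\psi_e(Y)\psi_e(Y')-1\big]+o(N).
\]

Condition on the variable $\omega$ of Lemma~\ref{margin}. By purity and the bound on $\lambda$, we may replace the pair law on $e$ by the product of its site laws $\rho_v$, at a total cost $o(N)$. Expand this product around $u$. The linear terms vanish, and the remainder is at most $C\sum_{v\in e}\|\rho_v-u\|^2$. Pinsker's inequality and the flatness of the marginals now give
\[
\E\log\mathcal R\le C'\delta_0\,\E\sum_vt_v+o(N),
\]
where $C'$ depends only on $\Psi$.

Take $C'\delta_0\le c/2$. Then (\ref{key}) and Lemma~\ref{margin} force both $\E\sum_vt_v$ and $\E\log Z_B$ to be $o(N)$. This proves (a). Given $\omega$, almost all the $\rho_v$ tend to $u$, and almost all pairs of sites are asymptotically independent. This proves (b).

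Finally, $I(Y;B)=\E\log W_B(Y)-\E\log Z_B$. Therefore
\[
\E\,\Phi(\mu^B)=\Phi(\mu)-I(Y;B)+\E\sum_{e\in B}\log\psi_e(Y)\ge\Phi(\mu)+\E\log\mathcal N(Y),
\]
which proves (c).
\end{proof}

\subsection{Following the adversary: proof of Theorem~\ref{adv}}

Let $\Omega=[N]^K\times(\Psi\cup\{\text{idle}\})$. Call an element of $\Omega^M$ \emph{bad} if it is $c$-admissible and no law satisfies (\ref{concl}). Suppose that the theorem fails. Then, along a subsequence, the bad instances have density at least $e^{-C_1N}$ in $\Omega^M$, for some $C_1$.

Let $(E_1,\dots,E_M)$ be a uniformly random bad instance, which we call the true instance. We shall build a nearby auxiliary instance that has a paramagnetic law.

\emph{The law of the next node changes slowly.} Let $\pi_a$ be the conditional law of $E_a$ given its predecessors. Put
\[
h_a=\log|\Omega|-H(E_a|E_1,\dots,E_{a-1}).
\]
Then $\sum_{a\le M}h_a\le C_1N$. The true instance is exchangeable, so $\E\KL(\pi_a\|\pi_s)=h_a-h_s\ge0$ for $s\le a$.

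Divide the indices into blocks of length $m=\lfloor\delta N\rfloor$, and ignore the last incomplete block. Let $s(a)$ be the first index in the block of $a$. For $a\le M-\sqrt\delta N$, monotonicity gives $h_a\le C_1/\sqrt\delta$. The sum of $h_a-h_{s(a)}$ over these indices is thus at most $mC_1/\sqrt\delta$. By the Pinsker and Cauchy--Schwarz inequalities,
\begin{equation}
\sum_{a\le M}\E\|\pi_a-\pi_{s(a)}\|=O(\delta^{1/4}N).\label{drift}
\end{equation}

\emph{Parameters.} We choose the constants in the following order.
\begin{enumerate}
\item Choose $L$ so that $(C_1+\alpha)/\log L\le\eps/10$.
\item Put $A=\max(1,\alpha L\max\psi)$, and take $s_0$ from Lemma~\ref{count}.
\item Choose $\zeta>0$ so that $\zeta\max g\le c\tau s_0/2$ and $\zeta K\log q\le\eps/2$.
\item Put $c'=\min(c/2,\,1-kw-2w')$, and take $\delta$ small in terms of all these constants. In particular, $\delta L\le\delta_0(c',\Psi)$.
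\end{enumerate}

\emph{The construction.} Start from the empty auxiliary instance and $\mu=u$. At the block that begins at $s$, call a weighted node $e$ \emph{usable} if $\pi_s(e)\le L/|\Omega|$ and its variables are distinct and have auxiliary degree less than $k$. Put $\lambda_e=m\pi_s(e)$ for usable $e$, and $\lambda_e=0$ otherwise. Add a planted matching $B$, and replace $\mu$ by $\mu^B$.

Given the past, we couple $B$ to the true block as described below. We sample $B$ from this coupling, given the true block, with fresh randomness. The auxiliary instance then reveals nothing further about future true nodes.

An auxiliary node is \emph{false} if the coupling does not pair it with an identical true node. A non-idle true node that is not paired is \emph{lost}. We stop if the number of false nodes exceeds $\zeta N$.

\emph{The auxiliary law stays paramagnetic.} In a random matching, the probability of containing given nodes is at most the product of their activities. Expanding the product in (\ref{sparse}), one block at a time, shows that the auxiliary graph is $A$-sparse at every stage. Its degrees are at most $k$ by construction.

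Until we stop, it is w.h.p.\ $c'$-admissible. Indeed, suppose first that $\sum_vt_v\le\tau s_0N$. Applying Lemma~\ref{count}(a) to $\{v:t_v>\tau\}$ and using (\ref{local}), we get
\[
\sum_ag_a\le(kw+2w')\sum_vt_v .
\]
Otherwise, the admissibility of the true instance gives
\[
\sum_ag_a\le(1-c)\sum_vt_v+\zeta N\max g\le(1-c/2)\sum_vt_v .
\]

The number of blocks is bounded. By induction on the blocks, the current law is paramagnetic in probability until we stop. For the induction step, pass to a subsequence along which the hypotheses of Lemma~\ref{step} hold almost surely, and apply the lemma conditionally on the past. The new law is flat in probability, and has $\E\Phi\ge-o(N)$. Since $|\Phi|=O(N)$, and $\Phi\le o(N)$ in probability by (\ref{flat}), we get $\Phi/N\to0$ in probability.

\emph{The coupling.} Constants may now depend on $L$, but not on $\delta$. Equation (\ref{cav}) gives $\xi_v\ge1-\delta KL$, and hence $\log\Xi(\lambda)\ge\sum_e\lambda_e-O(\delta^2N)$. With Lemma~\ref{step}(a), this shows that $B$ has relative entropy $O(\delta^2N)$, on average over the past, with respect to the Poisson process of intensity $\lambda$.

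List both processes in random order. The chain rule splits this relative entropy into a term for the size and a term for the list given its size. For the size, apply the Gibbs inequality to $\sqrt\delta\,\big||B|-\sum_e\lambda_e\big|$. Since $\sum_e\lambda_e\le m$, it gives
\[
\E\Big||B|-\sum_e\lambda_e\Big|=O(\delta^{3/2}N).
\]
For the list, we use Marton's inequality~\cite{marton}: a law on $n$-tuples with relative entropy $J$ from a product law can be coupled to it with at most $\sqrt{nJ/2}$ expected disagreements. Thus $B$ can be coupled to the Poisson process with $O(\delta^{3/2}N)$ expected unpaired nodes.

That process is the usable part of a Poisson process of intensity $m\pi_s$. The latter differs from $m$ independent samples of $\pi_s$ in $O(\sqrt m)$ nodes on average. These samples can in turn be coupled to the true block one at a time, at the cost counted in (\ref{drift}). Over all the blocks, the three couplings leave $O(\delta^{1/4}N)$ nodes unpaired on average. This bounds the mean number of false nodes.

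A true node can also be lost by being unusable, for three reasons.
\begin{itemize}
\item A sample $e$ of $\pi_s$ has $\pi_s(e)>L/|\Omega|$ with mean probability at most $(h_s+1)/\log L$. This accounts for at most $\eps N/10$ nodes on average.
\item The other samples have a repeated variable with probability $O(1/N)$.
\item If a variable of a non-idle true node already has auxiliary degree $k$, it belongs to a false node. Each false node causes at most $kK$ such losses.
\end{itemize}

For small $\delta$, Markov's inequality shows that, with probability at least $1/2$, we never stop and lose at most $\eps N/2$ nodes. The final law satisfies (\ref{para}) for the auxiliary instance, in probability. With positive probability it therefore satisfies (\ref{concl}) for the true instance. But the true instance is always bad. This contradiction proves the theorem. \qed

\medskip
As an example with small $K$, consider $q$-colourings, $q\ge3$, in which each edge forbids $\s_2=\pi(\s_1)$ for a permutation $\pi$ chosen by the adversary. For $0<\theta<1$, take the weight
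\[
\psi=1+\theta\,\frac{1-q\mathbf 1\{\s_2=\pi(\s_1)\}}{q-1}.
\]
By (\ref{gain}) and Cauchy--Schwarz, the gain is at most $\frac12\sum_{j=1}^2\log(1+\chi_j)$, where $\chi_j=(q/(q-1))^2\|\rho_j-u\|_2^2$. Theorem 7 of Achlioptas and Naor~\cite{an} states that $(q-1)\log(q-1)\log(1+\chi_j)\le t_j$. So (\ref{local}) and (\ref{global}) hold for graphs of maximum degree $k<2(q-1)\log(q-1)$.

With $\alpha=k/2$, the graph is simple and $k$-regular with probability $e^{-O(N)}$, so we may condition on this event. For such $k$ and any $\eps>0$, a random $k$-regular graph therefore has w.h.p., for \emph{every} choice of the permutations, a colouring that violates at most $\eps N$ edges.

\section{Non-linear nodes}\label{nodes}

We return to Theorem~\ref{main}, with $q=2$. Put $\Lambda_x(y)=W(y|x)/Q(y)$. Jensen's inequality, applied to $b(x)=(\E_W\Lambda_x^{-1/2})^2$, gives $-\log b(x)\le i(x)$. Since $1-b<-\log b$, it follows that
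\begin{equation}
0<\Delta_w\le\Delta_r<\log2.\label{log2}
\end{equation}
Errors of order $2^{-K}$ will therefore be negligible.

We may assume that $\eps<\min(\Delta_w,\log2-\Delta_r)$. Choose $\eps_1>0$ such that $b(x)e^{2\eps_1}<1$ for all $x$ and $\alpha(e^{2\eps_1}-1)\le\eps/4$. Put
\[
\theta_x=-\log b(x)-\eps_1,\qquad\text{so that}\qquad0<\theta_x\le i(x)-\eps_1.
\]
From now on $K$ is large, the constants $C$ do not depend on $K$, and $\tilde O$ hides a fixed power of $K$.

\subsection{Weights and envelopes}

Call a table $f$ \emph{good} if it satisfies two conditions for all letters $y,y'$.
\begin{itemize}
\item Every non-constant Fourier coefficient of $\mathbf 1\{f=y\}$ has absolute value at most $K2^{-K/2}$.
\item For each non-empty set $z$ of inputs, the fraction of $\s$ with $f(\s)=y$ and $f(\s^z)=y'$ is within $1/K$ of $Q(y)Q(y')$. Here $\s^z$ is $\s$ with the inputs in $z$ flipped.
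\end{itemize}
By Hoeffding's inequality for sampling without replacement, a given coefficient fails with probability at most $2e^{-K^2}$. By the bounded differences inequality for permutations, a given fraction fails with probability at most $2\exp(-2^K/(CK^2))$. So a random table is good with probability at least $1-4^{-K}$.

For a good table $f$ and a source letter $x$, let $\psi$ be $1$ plus the part of $\Lambda_x\circ f$ of Fourier degree at least two. The difference $r=\Lambda_x\circ f-\psi$ is uniformly $\tilde O(2^{-K/2})$. Hence $\psi$ is positive, and it is a weight.

For any fixed function $F$ of the output letter, $\E_u[r\,F\circ f]=\tilde O(2^{-K})$. Indeed, $r$ has mean $O(2^{-K})$, and both factors have small linear coefficients. Expanding $\psi\log\psi$ to second order in $r$, we obtain
\begin{equation}
\E_\kappa\,d(x,f(\s))=\sum_yW(y|x)d(x,y)+\tilde O(2^{-K}),\qquad\KL(\kappa\|u)=i(x)+\tilde O(2^{-K}).\label{kappa}
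\end{equation}
The second condition on $f$ gives
\begin{equation}
\E_u\sqrt{\psi(\s)\psi(\s^z)}=b(x)+O(1/K)\le e^{-\theta_x}\qquad(z\ne\emptyset).\label{auto}
\end{equation}

Write $t_j=\log2-h(p_j)$, where $h$ is the binary entropy and $0\le p_j\le1/2$. The correlation of $Y_j$ and $Y'_j$ has absolute value $1-2p_j\le\sqrt{2t_j}$. We need two bounds on the gain.

The first is useful when the two copies are far apart. By (\ref{gain}), the gain is at most
\begin{equation}
\sum_{|T|\ge2}\hat\psi(T)^2\prod_{j\in T}(1-2p_j)\le CK^3\prod_j(1-p_j)\sum_jt_j\equiv g^{\rm far}.
\end{equation}
Here we used $\hat\psi(T)^2\le CK^22^{-K}$, singled out two elements of $T$, and summed freely over the others.

For the second bound, let $z\in\{0,1\}^K$ record where $Y$ and $Y'$ differ. Under $\bigotimes_j\rho_j$, the entries of $z$ are independent, and $Y$ is uniform and independent of $z$. Condition on $z$, and apply the Gibbs inequality to $\frac12\log\psi(Y)+\frac12\log\psi(Y^z)$. By (\ref{auto}),
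\[
\KL(\Gamma\|{\textstyle\bigotimes_j}\rho_j)\ge\TC(z)+\KL(\kappa\|u)+\theta_x\Pb(z\ne0).
\]
We have $\Pb(z_j=1)\ge p_j$. Erasing ones independently increases neither $\TC(z)$ nor $\Pb(z\ne0)$. So the gain is at most
\begin{equation}
g^{\rm near}=\KL(\kappa\|u)-\varphi_x(p),\qquad\varphi_x(p)=\min_{\Pb(z_j=1)=p_j}\big[\TC(z)+\theta_x\Pb(z\ne0)\big].
\end{equation}
The function $\varphi_x$ is continuous, because a small change of the marginals can be made by a small change of the law. It lies in $[0,\theta_x]$, so $0\le g^{\rm near}\le C$.

We use the envelope $g=\min(g^{\rm far},g^{\rm near})$. It satisfies (\ref{local}) with
\[
k=K^2,\qquad\tau=\log2-h(1/4),\qquad w=CK^3(3/4)^{K/2},\qquad w'=1/4.
\]
To see this, use $g^{\rm far}$ when at most $K/2$ of the $t_j$ exceed $\tau$, and $g^{\rm near}\le C$ otherwise.

We shall need two lower bounds on $\varphi_x$:
\begin{align}
\varphi_x(p)&\ge(1-e^{-\theta_x})\Big(1-\prod_j(1-p_j)\Big),\label{phi1}\\
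\varphi_x(p)&\ge(\theta_x-\eps_1)\sum_{j\in J}p_j\quad\text{if at most one $j\in J$ has $p_j>K^{-2}$}.\label{phi2}
\end{align}
The first is the Gibbs inequality for $-\theta_x\mathbf 1\{z\ne0\}$. For the second, restrict $z$ to $J$ and apply the Gibbs inequality to $\theta_x(|z|-1)_+$. This gives
\[
\varphi_x(p)\ge\theta_x\sum_{j\in J}p_j-\log\E\,e^{\theta_x(|z|-1)_+},
\]
where the entries of $z$ are now independent. The logarithm is at most $C\sum_{j<l\in J}p_jp_l\le(C/K)\sum_{j\in J}p_j$.

\subsection{Theoretical performance: the upper bounds}

Let $\Delta$ be $\Delta_w$ when $x\in\mathcal T$ is arbitrary, and $\Delta_r$ when $x=X$. Note that $X\in\mathcal T$ w.h.p. Put $\nu=e^{-K(\Delta-\eps/2)}$.

Declare idle the first $\lceil\nu N\rceil$ nodes, the nodes whose tables are not good, and the nodes that read a variable of degree above $K^2$. W.h.p.\ there are at most $2\nu N$ idle nodes. Give each other node the weight associated with $(f_a,x_a)$. We claim that w.h.p.\ this instance is $c$-admissible, with $c=\eps_1\nu/4$, for all the strings under consideration at once.

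Write $t_v=\log2-h(p_v)$, and let $\bar p$ be the mean of the $p_v$. Put $\varphi_a=\varphi_{x_a}(p_{S_a})$ for all $M$ nodes. We have $\sum_ai(x_a)=N\log2+o(N)$ and $i(x_a)-\varphi_a\ge\eps_1$. Hence
\[
\sum_{a\text{ not idle}}g^{\rm near}_a\le N\log2-\sum_{a=1}^M\varphi_a-\eps_1\nu N+\tilde O(2^{-K})N.
\]
By (\ref{log2}), condition (\ref{global}) holds at $t$ whenever
\begin{equation}
\sum_vh(p_v)-\sum_{a=1}^M\varphi_a\le\eps_1\nu N/2.\label{need}
\end{equation}
There are three ranges of $\bar p$. The first one determines the exponent.

\emph{Range $\bar p\le K^{-7}$.} At most $K^{-5}N$ variables have $p_v>K^{-2}$. Lemma~\ref{count}(a) therefore applies to all the sets $U_s=\{v:p_v>\max(s,K^{-2})\}$. At each node, use (\ref{phi2}) with $J$ consisting of a largest entry and all the entries not exceeding $K^{-2}$. The total of the omitted entries is
\[
\int_0^{1/2}\sum_a(n_a(U_s)-1)_+\,ds\le2\sum_vp_v .
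\]
It follows that $\sum_a\varphi_a\ge\sum_vp_v\big[\sum_{a\ni v}(\theta_{x_a}-\eps_1)-C\big]$. Since $h(p)-sp\le e^{-s}$ for all real $s$, the left side of (\ref{need}) is at most
\begin{equation}
C\sum_v\prod_{a\ni v}\big(b(x_a)e^{2\eps_1}\big).\label{soft}
\end{equation}

The degrees are asymptotically Poisson with mean $\alpha K$. For arbitrary $x$, replace each $b(x_a)$ by $b_*=\max b$. For $x=X$, put $b_*=\sum_xP(x)b(x)$. In either case the resulting sum, divided by $N$, converges in probability to
\[
\exp\big[-\alpha K(1-b_*e^{2\eps_1})\big]\le e^{-K(\Delta-\eps/4)} .
\]
Concentration holds because changing one node changes the sum by at most $2K$. This proves (\ref{need}).

\emph{Range $K^{-7}<\bar p\le K^{-1/4}$.} W.h.p.\ every set $U$ with $K^{-8}N\le|U|\le N/K$ meets at least $\alpha K|U|/4$ nodes. Indeed, the mean number is at least $0.6\,\alpha K|U|$, so the failure probability is at most $e^{-K|U|/C}$. There are only $e^{O(|U|\log K)}$ sets of each size.

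Take a random set that contains each $v$ independently with probability $p_v$. It has at least $\bar pN/2$ elements with probability at least $1/2$. By (\ref{phi1}),
\[
\sum_a\varphi_a\ge\frac NC\min(K\bar p,1).
\]
This exceeds $\sum_vh(p_v)\le Nh(\bar p)\le8N\bar p\log K$. So (\ref{need}) holds again.

\emph{Range $\bar p>p_0=K^{-1/4}$.} The set $U=\{v:p_v<p_0/2\}$ has density $s\le1-p_0$. Call a node \emph{heavy} if fewer than $Kp_0/2$ of its inputs lie outside $U$. A node that is not heavy has $\prod_j(1-p_j)\le e^{-\sqrt K/4}$. By $g^{\rm far}$ and the degree bound, these nodes contribute at most $\frac14\sum_vt_v$ to (\ref{global}).

For a fixed $U$, a node is heavy with probability at most $e^{-Kp_0/8}$, and also at most $(4s)^{K/2}$. Use the first bound for $s\ge1/16$ and the second for $s<1/16$. In both cases the probability is at most $(s/4)^{\sqrt K}$. The probability of at least $j=\lceil4|U|/\sqrt K\rceil$ heavy nodes is then at most
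\[
\Big(\frac{eM}j(s/4)^{\sqrt K}\Big)^j\le(s/4)^{2|U|}.
\]
There are at most $(e/s)^{|U|}$ sets of each size. So w.h.p.\ every such $U$ has at most $4|U|/\sqrt K$ heavy nodes. Each of them has $g\le C$, while $t_v\ge1/2$ on $U$. They too contribute at most $\frac14\sum_vt_v$. This proves the claim.

Now apply Theorem~\ref{adv} with tolerance $\nu$. By (\ref{kappa}), the mean distortion under the resulting law is at most $D_{Sh}+C\nu$. Some configuration does at least as well as the mean. This proves the upper bounds in (\ref{worst}) and (\ref{random}).

This argument used the tables only through their goodness. The upper bounds therefore also hold when all the nodes share a small pool of good tables, as in the design of~\cite{cmz}.

\subsection{Hard strings: the lower bounds}

Fix the graph and a string $x\in\mathcal T$, without looking at the tables. Let $\mathcal V$ be a set of variables with degrees between $1$ and $\alpha K$, such that no node has two entries in $\mathcal V$. A ground state cannot be improved by flipping one of them. We estimate the number of configurations with this property.

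Fix $\s$, and put $y_a=f_a(\s_{S_a})$. Tilt the law of each table by $e^{-\beta d(x_a,y_a)}$. The tables remain independent, and the normalizing constants are $Z(x_a)(1+O(2^{-K}))$. Let $\eta_v$ be the tilted probability that flipping $v$ strictly lowers the cost. It does not depend on $\s$, and these events are independent for $v\in\mathcal V$.

Since $\log Z(x)=-i(x)-\beta\sum_yW(y|x)d(x,y)$, summing over $\s$ gives
\begin{equation}
\Pb\big(D(x)\le D_{Sh}+\eta\big)\le\exp\Big[\beta M\eta-\sum_{v\in\mathcal V}\eta_v+C2^{-K}N+o(N)\Big].\label{lower}
\end{equation}

Let $y'_a$ be the output after the flip. Up to a factor $1+O(2^{-K})$, the tilted law of $(y_a,y_a')$, at a node with source letter $x$, is
\[
W(y|x)Q(y')=b(x)\,V_x(y)V_x(y')\,e^{\beta[d(x,y')-d(x,y)]/2},\qquad V_x(y)=\sqrt{\frac{Q(y)W(y|x)}{b(x)}} .
\]
Each $V_x$ is a probability law. Under the laws $V_x\otimes V_x$, the change in cost is a sum of at most $\alpha K$ independent, bounded, symmetric terms. By (\ref{b}), these terms are not constant. The sum is therefore negative with probability at least $1/C$. By Chebyshev's inequality, it lies in $[-C\sqrt K,0)$ with probability at least $1/C$, for a larger $C$. Thus
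\begin{equation}
\eta_v\ge e^{-C\sqrt K}\prod_{a\ni v}b(x_a).\label{eta}
\end{equation}

We now choose $\mathcal V$. If $\mathrm{Po}_s$ is the Poisson law of mean $s$, then
\begin{equation}
\mathrm{Po}_s(n)\,b^n=e^{-s(1-b)}\,\mathrm{Po}_{sb}(n).\label{po}
\end{equation}
For $s$ of order $K$ and $n=\lfloor sb\rfloor$, the last factor is at least $1/(C\sqrt K)$.

For the random string, consider the variables that meet exactly $\lfloor\alpha KP(x)b(x)\rfloor$ nodes with letter $x$, for every $x$. Their density converges in probability to the corresponding product of Poisson probabilities.

For the worst string, let $x_*$ maximize $b$, and consider the variables of degree $\lfloor\alpha Kb(x_*)\rfloor$. Since $b(x_*)<1$, their nodes form an exponentially small fraction of all the nodes. Write $x_*$ on these nodes, and complete the string to an element of $\mathcal T$.

In either case, discard the $o(N)$ variables that occur twice in one node. Each remaining variable shares a node with at most $\alpha K^2$ others, so we can keep a fraction $1/(\alpha K^2+1)$ of them as $\mathcal V$. By (\ref{eta}) and (\ref{po}), w.h.p.
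\[
\sum_{v\in\mathcal V}\eta_v\ge Ne^{-K\Delta-C\sqrt K},
\]
with $\Delta=\Delta_r$ and $\Delta=\Delta_w$ respectively. By (\ref{log2}), the right side of (\ref{lower}) tends to zero for $\eta=e^{-K(\Delta+\eps)}$. This completes the proof of Theorem~\ref{main}. \qed

\medskip
At exponential order, the whole gap to the Shannon bound thus comes from single spins that can be flipped at little cost. They are counted by (\ref{soft}) in the upper bound and by (\ref{eta}) in the lower bound.

The result concerns optimal encoding, and it does not provide a fast encoder. For correlated data it guarantees the memoryless value $D_{Sh}$, which may exceed the optimum for that source. The case of a letter with $b(x)=1$, such as an erasure symbol, is not treated here.

\end{document}
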